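# A SHORT CONVERGENCE PROOF FOR INTERIOR PROXIMAL-LIKE ALGORITHMS IN CONVEX SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Pan and Chen [*SIAM J. Optim.*, 19 (2008), pp. 883–910] for their approximate proximal-like algorithm. The hypotheses are theirs: four conditions on the kernel, a closed convex objective that is bounded below on the feasible set and finite at a strictly feasible point, a constraint matrix of full column rank, and their conditions on the stepsizes and errors. One explicit lower bound on the distance-like function replaces their analysis of strict convexity and level sets. When a solution exists, the stepsizes have infinite sum, and the stepsize-weighted errors are summable, we show that accumulation points are optimal by comparing each iterate with the last one in a given sublevel set. This also repairs a step of the original proof, since an example shows that the objective values need not converge under these conditions alone.

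**Key words.** proximal method, second-order cone, Bregman distance, Pinsker-type inequality

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction.

The problem studied in this note is the convex second-order cone program (CSOCP)

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K. \tag{1}$$

Here $f:\mathbb R^m\to(-\infty,+\infty]$ is closed, proper, and convex, $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_N}$ is a product of second-order cones (SOCs),

$$\mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_1\ge\|x_2\|\}.$$

Let $\mathcal F$ be the feasible set, and let $\mathcal F^\circ:=\{\zeta\mid A\zeta+b\in\operatorname{int}\mathcal K\}$.

Extending Eggermont's entropy-like method [6], Pan and Chen [9] proposed to solve (1) by approximately carrying out the steps

$$\zeta^k=\operatorname*{argmin}_{\zeta\in\mathcal F^\circ}\left\{f(\zeta)+\mu_k^{-1}D(A\zeta+b,\,A\zeta^{k-1}+b)\right\},$$

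where $D$ is a Bregman distance with its arguments reversed. Let $\epsilon_k$ be the error of step $k$, and let $\sigma_k=\mu_1+\cdots+\mu_k\to+\infty$. Their main theorem [9, Proposition 5.2] has two parts, under the conditions (C.1)–(C.4) and (A1)–(A2) recalled below.

- (a) If $\mu_k^{-1}\sigma_k\epsilon_k\to0$, then the objective values tend to the infimum.
- (b) If a solution exists and $\sum_k\mu_k\epsilon_k<\infty$, then the iterates are bounded and all their accumulation points are solutions.

Proximal-like methods for (1) are developed further in [10] and [4, Chapter 3]. The general theory of Auslender and Teboulle [1] takes the required properties of the distance as axioms, so these must still be verified for SOCs. In [9], that verification is most of the work. It involves the explicit Jacobian of an SOC function, several strict convexity results, a von Neumann–type trace inequality, a study of level sets, and a case analysis at the boundary of the cone.

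We prove the theorem, and the existence of the iterates, without any of these steps and without quoting a lemma from [9]. Three observations make this possible.

1. The conditions on the kernel imply $D(x,z)\ge\kappa\|x-z\|^2/(1+\|x\|+\|z\|)$ for some $\kappa>0$. This one inequality supplies all the positivity and boundedness that we need.
2. A single directional derivative, along a spectral vector, shows that the gradient of $D$ blows up at the boundary.
3. The basic estimate for the algorithm may be tested at an earlier iterate. Choosing the last iterate in a sublevel set proves (b) directly.

The proof of (b) in [9] appeals to (a), whose error condition is not among the hypotheses of (b). Example 4.1 shows that the conclusion of (a) can fail under those hypotheses. Our argument proves (b) as stated.

Several ingredients are not new. The convexity of $D(\cdot,z)$ and the three-point inequality are due to Pan and Chen, and our proofs of them condense theirs. The same is true of the summation in part (a), which goes back to Güler [8] and Chen and Teboulle [3]; see [14] for a recent inexact version. Bounding a Bregman distance below by strong convexity is standard; see, e.g., [2]. Testing a proximal inequality at an earlier iterate is a device used for last-iterate bounds in stochastic gradient methods, notably by Shamir and Zhang [13]. Our contribution is the three observations above and the short proof that they yield.

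Section 2 contains a lemma on SOC functions, and section 3 derives the properties of $D$. The theorem is proved in section 4, and section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $g\in\partial_\epsilon f(\zeta)$ if $f(\zeta)$ is finite and $f(\eta)\ge f(\zeta)+\langle g,\eta-\zeta\rangle-\epsilon$ for all $\eta$, and we put $\partial f=\partial_0f$. We assume that every $n_i\ge2$. This loses nothing, since a factor $\mathcal K^1=\mathbb R_+$ can be replaced by $\mathcal K^2$ by appending a zero row to $(A,b)$, which changes neither the problem nor the algorithm.

## 2. Preliminaries.

In this section we work with one cone $\mathcal K^n$. Given $x=(x_1,x_2)$, choose a unit vector $\omega$ with $x_2=\|x_2\|\omega$. The spectral values and vectors of $x$ are

$$\lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u_x^{(i)}=\tfrac12\big(1,(-1)^i\omega\big),\qquad i=1,2.$$

Then $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$, and direct computation gives

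$$2\langle x,u_x^{(i)}\rangle=\lambda_i(x),\qquad 2\langle y,u_x^{(i)}\rangle\ge\lambda_1(y)\ \ \forall y,\qquad \lambda_1(x)^2+\lambda_2(x)^2=2\|x\|^2. \tag{2}$$

The point $x$ lies in $\mathcal K^n$ exactly when $\lambda_1(x)\ge0$, and in its interior exactly when $\lambda_1(x)>0$. Any two points of $\mathcal K^n$ have a nonnegative inner product. We put $e=(1,0,\dots,0)$ and $\operatorname{tr}x=2x_1$.

For a real function $g$ on an interval $J$, let $S_J:=\{x\mid\lambda_1(x),\lambda_2(x)\in J\}$. On $S_J$, define

$$g^{\rm soc}(x):=\sum_{i=1}^2g(\lambda_i(x))\,u_x^{(i)},\qquad T_g(x):=\operatorname{tr}g^{\rm soc}(x)=g(\lambda_1(x))+g(\lambda_2(x)).$$

Note that $g^{\rm soc}(su_x^{(1)}+tu_x^{(2)})=g(s)u_x^{(1)}+g(t)u_x^{(2)}$ for all $s,t\in J$, in either order.

The following facts are known. Part (a) is an SOC version of Davis's theorem [5], and part (b) follows from [7, Proposition 5.2]. We include the short proofs.

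**LEMMA 2.1.**

(a) *The set $S_J$ is convex. If $g$ is convex on $J$, then $T_g$ is convex on $S_J$.*

(b) *If $J$ is open and $g$ is continuously differentiable, then $g^{\rm soc}$ is differentiable on $S_J$, and $\nabla T_g=2(g')^{\rm soc}$.*

*Proof.* (a) We have $x\in S_J$ if and only if $x_1\pm\langle w,x_2\rangle\in J$ for every unit vector $w$. Hence $S_J$ is convex. The function $s\mapsto g(x_1+s)+g(x_1-s)$ is even and convex, so its maximum over $|s|\le\|x_2\|$ is attained at the endpoints. Thus

$$T_g(x)=\max_{\|w\|=1}\big[g(x_1+\langle w,x_2\rangle)+g(x_1-\langle w,x_2\rangle)\big],$$

which is a maximum of convex functions of $x$.

(b) Where $x_2\ne0$, the functions $\lambda_i(x)$ and $u_x^{(i)}$ are smooth and $\nabla\lambda_i(x)=2u_x^{(i)}$, so the chain rule gives both claims. If $x=x_1e$, then for small $d$,

$$g^{\rm soc}(x+d)=\sum_{i=1}^2g(x_1+\lambda_i(d))\,u_d^{(i)}=g(x_1)e+g'(x_1)d+o(\|d\|).$$

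This proves differentiability at $x$. Taking traces gives $\nabla T_g(x)=2g'(x_1)e=2(g')^{\rm soc}(x)$. ∎

## 3. The distance-like function and its properties.

As in [9], the kernel $\phi$ is a closed proper convex function with domain $[0,+\infty)$ that satisfies the following conditions.

- **(C.1)** $\phi$ is strictly convex on $[0,+\infty)$.
- **(C.2)** $\phi$ is twice continuously differentiable on $(0,+\infty)$, and $\phi''(t)\to+\infty$ as $t\to0^+$.
- **(C.3)** $\psi(t):=t\phi'(t)-\phi(t)$ is convex on $(0,+\infty)$.
- **(C.4)** $\phi'$ is SOC-concave on $(0,+\infty)$. That is, for every $n$, all $x,y\in\operatorname{int}\mathcal K^n$, and all $\beta\in[0,1]$,
$$(\phi')^{\rm soc}(\beta x+(1-\beta)y)-\beta(\phi')^{\rm soc}(x)-(1-\beta)(\phi')^{\rm soc}(y)\in\mathcal K^n.$$

Being closed and convex, $\phi$ is continuous on $[0,+\infty)$. For a single cone let $h:=T_\phi$, and for a product let $h$ be the sum of these functions over the blocks. Define

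$$D(x,z):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle,\qquad x\in\operatorname{int}\mathcal K,\ z\in\mathcal K. \tag{3}$$

This is the function in [9, (18)], because $\nabla h=2(\phi')^{\rm soc}$ on each block and the Jordan product used there satisfies $\operatorname{tr}(x\circ y)=2\langle x,y\rangle$.

By Lemma 2.1(b), $h$ is twice differentiable on $\operatorname{int}\mathcal K$. Its Hessian is therefore symmetric, and

$$\nabla_xD(x,z)=\nabla^2h(x)(x-z). \tag{4}$$

**PROPOSITION 3.1.** *Assume (C.1)–(C.4). Let $x,y\in\operatorname{int}\mathcal K$ and $z\in\mathcal K$.*

(a) *The constant $\kappa:=\phi''(1)/2$ is positive, and*
$$D(x,z)\ge\frac{\kappa\|x-z\|^2}{1+\|x\|+\|z\|}.$$

(b) *The function $D(\cdot,z)$ is convex on $\operatorname{int}\mathcal K$, and*
$$\langle\nabla_xD(x,y),z-x\rangle\le D(y,z)-D(x,z).$$

(c) *For fixed $y$, $\|\nabla_xD(x,y)\|\to+\infty$ as $x$ tends to a boundary point of $\mathcal K$.*

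*Proof.* It suffices to treat one cone. Indeed, (a) and (b) add over the blocks, since the denominator in (a) for a block is at most that for the whole vector. In (c), at least one block tends to a boundary point of its cone.

(a) Applying (C.4) to multiples of $e$ shows that $\phi'$ is concave, so $\phi''$ is nonincreasing. By (C.3), $t\phi''(t)=\psi'(t)$ is nondecreasing. It is positive for small $t$ by (C.2), so $\phi''(1)>0$. Put $R:=2(1+\|x\|+\|z\|)$. The two monotonicity properties give

$$\phi''(t)\ge\phi''(R)\ge\phi''(1)/R=:c\qquad\forall t\in(0,R].$$

Hence $g(t):=\phi(t)-ct^2/2$ is convex on $[0,R]$. By (2) and Lemma 2.1(a), $T_g=h-c\|\cdot\|^2$ is convex on $S_{[0,R]}$, which contains $x$ and $z$. The gradient inequality $T_g(z)\ge T_g(x)+\langle\nabla T_g(x),z-x\rangle$ now reads $D(x,z)\ge c\|x-z\|^2$, as claimed.

(b) By (2), $\langle\nabla h(x),x\rangle-h(x)=T_\psi(x)$. Therefore

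$$D(x,z)=h(z)+T_\psi(x)-2\langle(\phi')^{\rm soc}(x),z\rangle.$$

The function $T_\psi$ is convex by (C.3) and Lemma 2.1(a). The inner product is concave in $x$ by (C.4), since $z\in\mathcal K$. Thus $D(\cdot,z)$ is convex. Using (4), the symmetry of the Hessian, and this convexity, we obtain

$$\langle\nabla_xD(x,y),z-x\rangle=\langle\nabla_xD(x,z),y-x\rangle\le D(y,z)-D(x,z).$$

(c) Write $\lambda=\lambda_1(x)$ and $u=u_x^{(1)}$. For small $|t|$,

$$\nabla h(x+tu)=2\phi'(\lambda+t)u+2\phi'(\lambda_2(x))u_x^{(2)}.$$

Differentiating at $t=0$ gives $\nabla^2h(x)u=2\phi''(\lambda)u$. Hence, by (4) and (2),

$$\langle\nabla_xD(x,y),u\rangle=2\phi''(\lambda)\langle x-y,u\rangle\le\phi''(\lambda)\big(\lambda-\lambda_1(y)\big).$$

As $x$ tends to a boundary point, $\lambda\to0^+$, and the right-hand side tends to $-\infty$ by (C.2). Since $\|u\|=1/\sqrt2$, the claim follows. ∎

## 4. Convergence of the approximate algorithm.

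In addition to (C.1)–(C.4), we impose the two assumptions of [9], where $\mathcal F^\circ$ is written $\operatorname{int}(\mathcal F)$.

- **(A1)** $f_*:=\inf_{\mathcal F}f>-\infty$ and $\operatorname{dom}f\cap\mathcal F^\circ\ne\emptyset$.
- **(A2)** $A$ has rank $m$.

Put $\mathcal D(\zeta,\eta):=D(A\zeta+b,A\eta+b)$ for $\zeta\in\mathcal F^\circ$ and $\eta\in\mathcal F$. Clearly $\mathcal D(\zeta,\zeta)=0$. By Proposition 3.1(a) and (A2), there is a constant $\gamma>0$ such that

$$\mathcal D(\zeta,\eta)\ge\frac{\gamma\|\zeta-\eta\|^2}{1+\|\zeta\|+\|\eta\|}. \tag{5}$$

**The approximate proximal-like method (APM) of [9].** *Choose $\zeta^0\in\mathcal F^\circ$, stepsizes $\mu_k>0$, and errors $\epsilon_k\ge0$. For $k=1,2,\dots$, find $\zeta^k\in\mathcal F^\circ$ and $g^k$ with*

$$g^k\in\partial_{\epsilon_k}f(\zeta^k),\qquad\mu_kg^k+\nabla_\zeta\mathcal D(\zeta^k,\zeta^{k-1})=0. \tag{6}$$

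We first check that a step can always be taken. Only this lemma uses Proposition 3.1(c), and the convergence proof does not depend on it.

**LEMMA 4.1.** *Given $\zeta^{k-1}\in\mathcal F^\circ$, there are $\zeta^k\in\mathcal F^\circ$ and $g^k\in\partial f(\zeta^k)$ satisfying (6).*

*Proof.* We use two textbook facts about a closed proper convex function $G$.

- (i) Suppose that $G$ is differentiable on $\operatorname{int}\operatorname{dom}G\neq\emptyset$ and that $\|\nabla G\|\to+\infty$ at each boundary point of this set. Then $\partial G$ is empty outside this set [12, Theorem 26.1].
- (ii) Suppose that $A\zeta+b\in\operatorname{int}\operatorname{dom}G$ for some $\zeta\in\operatorname{dom}f$. Then, for $\mu>0$, the subdifferential of $\mu f+G(A\cdot+b)$ is $\mu\partial f+A^T\partial G(A\cdot+b)$ [12, Theorems 23.8 and 23.9].

Let $y=A\zeta^{k-1}+b$. Extend $D(\cdot,y)$ by $+\infty$ outside $\operatorname{int}\mathcal K$, and let $G$ be the closure of this convex function. Then $G=D(\cdot,y)$ on $\operatorname{int}\mathcal K$, $G=+\infty$ outside $\mathcal K$, and $G$ inherits the continuous lower bound in Proposition 3.1(a).

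By (A1) and (A2), the function $\mu_kf+G(A\cdot+b)$ is closed and proper and tends to $+\infty$ as $\|\zeta\|\to\infty$. It therefore has a minimizer $\zeta^k$, and (ii) gives

$$0\in\mu_k\partial f(\zeta^k)+A^T\partial G(A\zeta^k+b).$$

In particular, $\partial G(A\zeta^k+b)\ne\emptyset$. By (i) and Proposition 3.1(c), $\zeta^k\in\mathcal F^\circ$, and the inclusion reduces to (6). ∎

We now prove the theorem of Pan and Chen [9, Proposition 5.2]. Let $\mathcal X:=\{\zeta\in\mathcal F\mid f(\zeta)=f_*\}$.

**THEOREM 4.1.** *Assume (C.1)–(C.4), (A1), and (A2). Let $\{\zeta^k\}$ be generated by the APM, and suppose that $\sigma_k=\sum_{i=1}^k\mu_i\to+\infty$.*

(a) *If $\mu_k^{-1}\sigma_k\epsilon_k\to0$, then $f(\zeta^k)\to f_*$.*

(b) *If $\mathcal X\ne\emptyset$ and $\sum_{k=1}^\infty\mu_k\epsilon_k<\infty$, then $\{\zeta^k\}$ is bounded and all its accumulation points belong to $\mathcal X$.*

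*Proof.* Write $f_k:=f(\zeta^k)$, which is finite and at least $f_*$ for $k\ge1$. Let $\eta\in\mathcal F\cap\operatorname{dom}f$. By (6),

$$\mu_k\big(f_k-f(\eta)\big)\le\langle\nabla_\zeta\mathcal D(\zeta^k,\zeta^{k-1}),\eta-\zeta^k\rangle+\mu_k\epsilon_k.$$

The chain rule and Proposition 3.1(b) then give

$$\mu_k\big(f_k-f(\eta)\big)+\mathcal D(\zeta^k,\eta)\le\mathcal D(\zeta^{k-1},\eta)+\mu_k\epsilon_k. \tag{7}$$

(a) For $k\ge2$, taking $\eta=\zeta^{k-1}$ in (7) gives $f_k-f_{k-1}\le\epsilon_k$. Now fix any $\eta\in\mathcal F\cap\operatorname{dom}f$, and put

$$E_0:=\mathcal D(\zeta^0,\eta),\qquad E_k:=\sigma_k\big(f_k-f(\eta)\big)+\mathcal D(\zeta^k,\eta).$$

Adding $\sigma_{k-1}(f_k-f_{k-1})\le\sigma_{k-1}\epsilon_k$ to (7) yields $E_k\le E_{k-1}+\sigma_k\epsilon_k$. For $k=1$, this inequality is (7) itself. Summing and using $\mathcal D\ge0$, we get

$$f_k-f(\eta)\le\frac{E_0}{\sigma_k}+\frac1{\sigma_k}\sum_{i=1}^k\mu_i\big(\mu_i^{-1}\sigma_i\epsilon_i\big).$$

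The last term is a weighted mean of a sequence tending to zero, with total weight $\sigma_k\to+\infty$, so it tends to zero. Thus $\limsup_kf_k\le f(\eta)$ for every $\eta$, and (a) follows.

(b) Let $r_j:=\sum_{i>j}\mu_i\epsilon_i$, so that $r_j\to0$. Summing (7) gives, for $0\le j\le k$,

$$\mathcal D(\zeta^k,\eta)+\sum_{i=j+1}^k\mu_i\big(f_i-f(\eta)\big)\le\mathcal D(\zeta^j,\eta)+r_j. \tag{8}$$

First take $j=0$ and $\eta\in\mathcal X$. Then $\mathcal D(\zeta^k,\eta)$ is bounded, so $\{\zeta^k\}$ is bounded by (5). Moreover, $\sum_i\mu_i(f_i-f_*)<\infty$. Since $\sum_i\mu_i=\infty$, this forces $\liminf_if_i=f_*$.

Next fix $\alpha>f_*$. The closed set $L_\alpha:=\{\zeta\in\mathcal F\mid f(\zeta)\le\alpha\}$ contains $\zeta^i$ for infinitely many $i$. For large $k$, let $j(k)$ be the largest index $j\le k$ with $\zeta^j\in L_\alpha$. Then $j(k)\to\infty$.

Apply (8) with $j=j(k)$ and $\eta=\zeta^{j(k)}$. The sum is nonnegative, because $f_i>\alpha\ge f(\eta)$ for $j(k)<i\le k$. Hence

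$$\mathcal D(\zeta^k,\zeta^{j(k)})\le r_{j(k)}\to0.$$

By (5) and boundedness, $\|\zeta^k-\zeta^{j(k)}\|\to0$. Every accumulation point of $\{\zeta^k\}$ therefore lies in $L_\alpha$. Since $\alpha>f_*$ was arbitrary, it lies in $\mathcal X$. ∎

*Remark* 4.1. The usual Fejér argument tests (8) at an optimal accumulation point. It needs $D(x,z)\to0$ as $x\to z$, and this can fail when $z$ is on the boundary of an SOC. Take $\phi(t)=t\ln t-t+1$ and $z=(1,1,0)$, and let $x$ have $\omega=(\cos\theta,\sin\theta)$, $\lambda_1(x)=\exp(-\theta^{-2})$, and $\lambda_2(x)=2$. As $\theta\to0$, we have $x\to z$ but $D(x,z)\to1/2$. See Pauwels [11] for this phenomenon on nonpolyhedral sets. Testing at an iterate avoids the difficulty, since $\mathcal D(\zeta^j,\zeta^j)=0$ exactly.

The following example is not needed for the proof. It shows that (b) cannot be obtained through convergence of the objective values.

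*Example* 4.1. Let $\phi(t)=t\ln t-t+1$, the kernel of [9, Example 3.1]. Take $\mathcal K=\mathcal K^3$, $\zeta=(s,t)$, and $A\zeta+b=(2,s,t)$. Define

$$f(\zeta)=\|\zeta\|+t^2/s\ \ \text{if }s>0,\qquad f(0)=0,\qquad f(\zeta)=+\infty\ \ \text{otherwise}.$$

Then $f$ is closed and convex, (A1) and (A2) hold, $f_*=0$, and $\mathcal X=\{0\}$.

Set $\zeta^k=(4^{-k},2^{-k})$ for even $k\ge0$ and $\zeta^k=0$ for odd $k$. Let $p^k:=\nabla_\zeta\mathcal D(\zeta^k,\zeta^{k-1})$. Since $\nabla^2h$ is continuous on $\operatorname{int}\mathcal K$ [7, Proposition 5.2], (4) gives $\|p^k\|=O(2^{-k})$. Choose

$$\mu_k=\|p^k\|+\begin{cases}2^{-k},&k\text{ even},\\1,&k\text{ odd},\end{cases}\qquad g^k=-p^k/\mu_k,\qquad\epsilon_k=2f(\zeta^k).$$

Because $\|g^k\|\le1$ and $f\ge\|\cdot\|$, every $\eta$ satisfies

$$f(\zeta^k)+\langle g^k,\eta-\zeta^k\rangle-\epsilon_k\le\|\eta\|+\|\zeta^k\|-f(\zeta^k)\le f(\eta).$$

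Thus (6) holds. Also $\sigma_k\to+\infty$ and $\mu_k\epsilon_k=O(2^{-k})$, so the hypotheses of Theorem 4.1(b) are met. The iterates converge to the solution, but $f(\zeta^k)\to1\ne f_*$ along even $k$.

## 5. Conclusions.

Under the hypotheses of Pan and Chen, both parts of their theorem follow from the lower bound and the three-point inequality in Proposition 3.1. The cone enters these only through elementary spectral identities, Lemma 2.1, and the nonnegativity of inner products on $\mathcal K$. Part (b) needs neither the error condition of part (a) nor continuity of the distance at the boundary. Like the original theorem, Theorem 4.1 makes no assertion about convergence of the whole sequence of iterates.
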